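# Hidden Forces and Arbitrary Implicit Bias under Asymmetric Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camuto et al. (2021) model stochastic gradient descent with Gaussian noise injections by a gradient flow driven by asymmetric $\alpha$-stable noise. They measure its implicit bias by the gap between its stationary law and the Gibbs measure. The Gibbs measure depends continuously on the values of the loss, and we ask how far these values constrain the stationary law. In dimension $d\ge2$, for every $1<\alpha<2$ and every non-zero skewness, they do not constrain it at all. Smooth perturbations of the loss that are arbitrarily small in the Hölder norm of exponent $(3-\alpha)/2$ can imitate any smooth compactly supported force, and can bring the stationary law arbitrarily close to any prescribed probability measure. For every larger exponent, the stationary law is continuous in the loss. Symmetrising the noise lowers the critical exponent, but only to $(5-2\alpha)/3$. On the line, skewed noise has an intermediate phase in which perturbations can push only in the direction of the skew. This phase ends at the exponent $2-\alpha$, unless the noise is totally skewed.

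## 1. Introduction

Gaussian noise injections (GNIs) make the gradient noise of a neural network skewed and heavy-tailed. Camuto et al. (2021) therefore describe training by the stochastic differential equation (SDE)

$$dw_t=-\nabla f(w_t)\,dt+\varepsilon\,dL^{\alpha,\theta}_t, \tag{1.1}$$

where $f$ is the loss with the injections marginalised out and $L^{\alpha,\theta}$ is a stable process with skewness $\theta$. They compare the stationary law $\pi^f$ of (1.1) with the Gibbs measure, whose density is proportional to $\exp(-\varepsilon^{-\alpha}f)$. Their upper bound on the gap suggests that the bias can be very large and that skewness makes it worse. An upper bound cannot establish either claim.

We study a question raised by this comparison. Two losses that agree to within $\eta$ everywhere pose almost the same optimisation problem, and their Gibbs densities agree up to a factor $\exp(2\varepsilon^{-\alpha}\eta)$. *Which stationary laws can (1.1) have as the loss ranges over an arbitrarily small neighbourhood of $f$?*

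The answer is governed by *hidden forces*. These are the extra drifts $u$ that perturbations of vanishing $C^\gamma$ norm can produce. We determine them as follows.

| Setting | No effect | Exactly the $u$ with $\theta u\ge0$ | Every force and every law |
|---|---|---|---|
| $d\ge2$, $\theta\ne0$ | $\gamma>\frac{3-\alpha}2$ | | $\gamma\le\frac{3-\alpha}2$ |
| $d\ge2$, $\theta=0$ | $\gamma>\frac{5-2\alpha}3$ | | $\gamma\le\frac{5-2\alpha}3$ |
| $d=1$, $0<\lvert\theta\rvert<1$ | $\gamma>\frac{3-\alpha}2$ | $2-\alpha<\gamma\le\frac{3-\alpha}2$ | $\gamma<2-\alpha$ |
| $d=1$, $\lvert\theta\rvert=1$ | $\gamma>\frac{3-\alpha}2$ | $0\le\gamma\le\frac{3-\alpha}2$ | never |

The endpoint $\gamma=2-\alpha$ in the third row is left open. As an example, when $d\ge2$ there are smooth losses, uniformly as close to $f$ as we wish, on which (1.1) behaves like noisy gradient *ascent* on $f$ throughout a given ball.

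## 2. Background

**Stable Noise.** Fix $1<\alpha<2$, $\varepsilon>0$ and $\theta\in[-1,1]^d$. The process $Z=\varepsilon L^{\alpha,\theta}$ has independent centred coordinates, and $\mathbb Ee^{i\xi\cdot Z_t}=e^{-t\psi(\xi)}$ with

$$\psi(\xi)=\varepsilon^\alpha\sum_{k=1}^d|\xi_k|^\alpha\Big(1+i\,\theta_k\operatorname{sgn}(\xi_k)\,\big|\tan\tfrac{\pi\alpha}2\big|\Big).$$

Its Lévy measure $\nu$ has density $\alpha c(1\pm\theta_k)|z|^{-1-\alpha}$ on the two halves of the $k$-th axis, where $c=c(\alpha,\varepsilon)>0$. The density of $Z_1$ is smooth and positive. The generator

$$A\phi(x)=\int\big(\phi(x+z)-\phi(x)-z\cdot\nabla\phi(x)\big)\,\nu(dz)$$

obeys the product rule $A(\phi\chi)=\phi A\chi+\chi A\phi+\Gamma(\phi,\chi)$, where

$$\Gamma(\phi,\chi)(x)=\int\big(\phi(x+z)-\phi(x)\big)\big(\chi(x+z)-\chi(x)\big)\,\nu(dz).$$

**Confining Drifts.** A smooth vector field $B$ is *confining* if $B(x)\cdot x/|x|\to-\infty$ as $|x|\to\infty$. A family is *uniformly confining* if this limit is uniform over the family. Throughout, $f$ is smooth and $-\nabla f$ is confining. No convexity is assumed.

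The SDE $dw_t=B(w_t)dt+dZ_t$ has generator $\mathcal L_B=A+B\cdot\nabla$. We write $\pi_B$ for its stationary law, so that $\pi^f=\pi_{-\nabla f}$. Fix any starting point. We write $B_n\rightsquigarrow B$ if the stationary laws and the laws of the paths, on Skorokhod space, both converge weakly. This is convergence in a pseudometric, so diagonal arguments are available. We verify it with perturbed test functions (Papanicolaou et al., 1977).

**Lemma 2.1.** *Let $B$ be confining.*

*(a) The SDE does not explode and has a unique stationary law $\pi_B$. This law has full support, and it is the only probability measure that annihilates $\mathcal L_B\phi$ for all $\phi\in C_c^\infty$.*

*(b) Let $(B_n)$ be uniformly confining. Suppose that for each $\phi\in C_c^\infty$ there are smooth $\phi_n$ with compactly supported gradients such that $\phi_n\to\phi$ and $\mathcal L_{B_n}\phi_n\to\mathcal L_B\phi$ uniformly. Then $B_n\rightsquigarrow B$.*

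**Rough Losses.** For $0<\gamma<1$, let $[g]_\gamma$ be the Hölder seminorm and put $\|g\|_{C^\gamma}=\|g\|_\infty+[g]_\gamma$. For $\gamma=0$ we use the supremum norm.

A $C^\gamma$ loss gives a drift of regularity $\gamma-1$. In the theory of distributional drifts, $\gamma>(3-\alpha)/2$ is the Young regime, where well-posedness is known for symmetric noise (Athreya et al., 2020; Chaudru de Raynal and Menozzi, 2022). Kremp and Perkowski (2022) reach $\gamma>(5-2\alpha)/3$ for symmetric noise, provided the drift comes with additional data called an enhancement. They later showed that a natural notion of weak solution can lose uniqueness outside the Young regime (Kremp and Perkowski, 2023). These works are the closest to ours. They do not identify the dynamics or the stationary laws that vanishing perturbations of a loss can produce, or how these depend on skewness.

**Ratchets.** Centred jump noise can drive a current through a periodic potential. This is known for shot noise (Łuczka et al., 1995) and for stable noise (Dybiec et al., 2008; del-Castillo-Negrete et al., 2008; Pavlyukevich et al., 2010). Periodic homogenisation of non-symmetric jump processes is treated by Chen et al. (2021). The ratchet effect is the basic step in our constructions.

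## 3. The Implicit Effect of a Ripple

Set

$$r=\begin{cases}2,&\theta\ne0,\\3,&\theta=0,\end{cases}\qquad \gamma_*=2-\alpha+\frac{\alpha-1}r=\begin{cases}(3-\alpha)/2,&\theta\neq0,\\(5-2\alpha)/3,&\theta=0.\end{cases}$$

**One Ripple.** Let $e$ be a unit vector, and let $\langle\cdot\rangle$ denote the mean of a $2\pi$-periodic function. Define an operator $S$ on trigonometric polynomials by $S1=0$ and $S\exp(iky)=\exp(iky)/\psi(ke)$ for $k\ne0$. It preserves real functions. For an $\mathbb R^d$-valued trigonometric polynomial $v$, put

$$h_1=v,\qquad h_{j+1}=(e\cdot v)\,(Sh_j)',\qquad J_j=\langle h_j\rangle\in\mathbb R^d.$$

**Proposition 3.1.** *Suppose that $J_j=0$ for $j<r$. Let $a\in C_c^\infty(\mathbb R^d)$, and let $b_N$ be smooth fields, supported in a common ball, such that*

$$b_N(x)=N^{1-\gamma_*}a(x)\,v(Ne\cdot x)+o(1)\quad\text{uniformly as }N\to\infty.$$

*Then $B+b_N\rightsquigarrow B+a^rJ_r$ for every confining $B$.*

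When $v=eV'$, we may take $b_N=-\nabla g_N$, where

$$g_N(x)=-N^{-\gamma_*}a(x)V(Ne\cdot x),\qquad \limsup_N\,[g_N]_{\gamma_*}\le\|a\|_\infty[V]_{\gamma_*}. \tag{3.1}$$

**The Role of Skewness.** If $v(y)=\operatorname{Re}(z\exp(iy))$ with $z\in\mathbb C^d$, then $(Sv)'=\operatorname{Re}(iz\exp(iy)/\psi(e))$. Hence

$$J_2=\frac12\operatorname{Re}\frac{i\,(e\cdot\bar z)\,z}{\psi(e)},\qquad\text{and for }z=e,\quad J_2=\frac{\operatorname{Im}\psi(e)}{2|\psi(e)|^2}\,e. \tag{3.2}$$

Under skewed noise, a sinusoidal ripple of height $\eta$ and frequency $N$ therefore acts as a force of order $\eta^2N^{3-\alpha}$.

If $\theta=0$, then $T=\partial_yS$ is antisymmetric. For $v=eV'$ this gives $J_2=0$ and $J_3=-\langle V'(TV')^2\rangle e$. Taking $V'=\cos y+\cos2y$, we have $TV'=-(\sin y+2^{1-\alpha}\sin2y)/\psi(e)$, and so

$$J_3=\frac{1-2^{2-\alpha}}{4\psi(e)^2}\,e\ne0. \tag{3.3}$$

This coefficient would vanish at the Brownian value $\alpha=2$.

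**Many Ripples.** One ripple is bounded in $C^{\gamma_*}$, but it is not small there. To obtain small perturbations we superpose ripples at widely separated frequencies, as in the corrugations of Nash (1954). Their forces add, while the Hölder seminorm of their sum is asymptotically no larger than the largest individual seminorm.

**Definition 3.1** (Hidden force). Let $\Omega$ be an open ball. A force $u\in C_c^\infty(\Omega;\mathbb R^d)$ is *$\gamma$-hidden in $\Omega$* if, for every confining $B$, there are $g_n\in C_c^\infty(\Omega)$ with

$$\|g_n\|_{C^\gamma}\to0,\qquad B-\nabla g_n\rightsquigarrow B+u.$$

A $\gamma$-hidden force is also hidden for all smaller exponents.

**Lemma 3.1.** *(a) The $\gamma$-hidden forces are closed under sums and under uniform limits within $C_c^\infty(\Omega;\mathbb R^d)$.*

*(b) Let $0<\gamma<1$, $C>0$ and $u\in C_c^\infty(\Omega;\mathbb R^d)$. Suppose that for every $s\in(0,1]$ and every confining $B$ there are $g_n\in C_c^\infty(\Omega)$ with*

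$$\|g_n\|_\infty\to0,\qquad\limsup_n\,[g_n]_\gamma\le Cs^{1/r},\qquad B-\nabla g_n\rightsquigarrow B+su.$$

*Then $u$ is $\gamma$-hidden in $\Omega$.*

## 4. The Implicit Bias of Nearby Losses

For $0\le\gamma<1$, call a sequence $(g_n)$ *$\gamma$-null* if its terms are smooth, are supported in a common ball, and satisfy $\|g_n\|_{C^\gamma}\to0$. Let $\mathcal S_\gamma(f)$ be the weak closure of the set of weak limits of $\pi^{f+g_n}$ along $\gamma$-null sequences.

**Theorem 4.1.** *Let $d\ge2$.*

*(i) If $\gamma>\gamma_*$, then $-\nabla(f+g_n)\rightsquigarrow-\nabla f$ for every $\gamma$-null sequence. In particular, $\mathcal S_\gamma(f)=\{\pi^f\}$.*

*(ii) If $\gamma\le\gamma_*$, then every $u\in C_c^\infty(\Omega;\mathbb R^d)$ is $\gamma$-hidden in $\Omega$, for every ball $\Omega$. Moreover, $\mathcal S_\gamma(f)$ is the set of all probability measures on $\mathbb R^d$.*

Part (ii) is our main result. A single skewed coordinate is enough for it to hold at the exponent $(3-\alpha)/2$, although in that case (3.2) gives gradient ripples a force only within a half-space. We first hide large oscillating forces tangent to this half-space. They bias the process towards chosen phases of a second, oblique ripple, whose slope then pushes it either way. Sussmann (1991) found a related freedom of drift for oscillatory approximations of a driving *path*. Here the noise is fixed and only a time-independent scalar function is perturbed.

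For $\theta\ne0$, part (i) rests on the usual Young estimate. For $\theta=0$ we follow the paracontrolled approach of Gubinelli et al. (2015) and Kremp and Perkowski (2022), and show that a gradient drift needs no additional data.

**Consequences for the Bias.** Taking a point mass as the target in (ii), the process can be made to spend almost all its time near any chosen point, however large the loss is there. The total variation distance between the stationary law and the Gibbs measure of the perturbed loss is then arbitrarily close to its maximum.

Taking the Gibbs measure as the target, the weak error for any given bounded continuous test function becomes arbitrarily small. Earlier methods for reaching a prescribed law replace the gradient by a non-local drift (Eliazar and Klafter, 2003; Şimşekli, 2017; Camuto et al., 2021). An arbitrarily small change of the loss achieves the same to any accuracy.

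Both extremes thus occur in every $C^{\gamma_*}$ neighbourhood of every $f$. This is consistent with Theorem 4.2 of Camuto et al. (2021), whose constants depend on derivatives of the loss.

**Skewed Noise on the Line.** In one dimension there is no tangential direction, and the answer changes. By reflection we may take $\theta>0$. Put $c_\pm=c(1\pm\theta)$. Fubini's theorem gives $A\phi=G\phi'$, where

$$Gq(x)=\int_0^\infty\Big[c_+\big(q(x+z)-q(x)\big)-c_-\big(q(x-z)-q(x)\big)\Big]\frac{dz}{z^\alpha}.$$

Applying stationarity to a primitive of $q$, we obtain

$$\int(Gq+Bq)\,d\pi_B=0,\qquad q\in C_c^\infty(\mathbb R). \tag{4.1}$$

**Theorem 4.2.** *Let $d=1$ and $0<\theta\le1$.*

*(i) If $\gamma>(3-\alpha)/2$, the conclusions of Theorem 4.1(i) hold.*

*(ii) Let $\gamma\le(3-\alpha)/2$, and suppose that $\gamma>2-\alpha$ or $\theta=1$. Then every non-negative $u\in C_c^\infty(\Omega)$ is $\gamma$-hidden in $\Omega$. Conversely, every $\mu\in\mathcal S_\gamma(f)$ satisfies*

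$$\int(Gq-f'q)\,d\mu\le0\qquad\text{for all }0\le q\in C_c^\infty(\mathbb R). \tag{4.2}$$

*In particular, for $u\in C_c^\infty(\mathbb R)$, the law $\pi_{-f'+u}$ belongs to $\mathcal S_\gamma(f)$ if and only if $u\ge0$.*

*(iii) If $\gamma<2-\alpha$ and $\theta<1$, the conclusions of Theorem 4.1(ii) hold.*

If $\mu$ has a smooth positive density $p$, then (4.2) reads $-G^*p/p\ge-f'$. The left side is the asymmetric fractional Langevin drift with target $p$. That drift therefore also describes the obstruction to reaching $p$ from nearby losses.

**Remark 4.1.** One-sided forces already make the bias maximal. Let $a\in C_c^\infty$ equal $1$ on a given interval, and let $q=1$ on the support of $a$. Then (4.1) gives $M\int a^2\,d\pi_{-f'+Ma^2}\le\|Gq-f'q\|_\infty$. The interval loses all its mass as $M\to\infty$.

## 5. Conclusion

In the stable model of GNIs, approximate knowledge of the values of the loss places no restriction on the stationary law once $d\ge2$. Control is regained exactly above the Hölder exponent $\gamma_*$. Skewness raises this exponent by $(\alpha-1)/6$, which gives one precise measure of the benefit of symmetrising gradient noise, as Camuto et al. (2021) proposed.

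Our perturbations are steep and are tailored to the noise. The results concern the SDE, so a discretisation will show these effects only if its steps resolve the ripples. Whether the losses of trained networks have fine structure of this kind is an empirical question that we have not addressed.

---

# Supplementary Document

Section A collects the analytic tools. Section B proves the results in the order in which they were stated.

## A. Paraproducts and the Stable Resolvent

**Paraproducts.** Let $\Delta_j$, $j\ge-1$, be the Littlewood–Paley blocks, and put $\|h\|_s=\sup_j2^{js}\|\Delta_jh\|_\infty$. For $0<s<1$ this norm is equivalent to the Hölder norm. We split products as $hk=h\prec k+k\prec h+h\circ k$, where

$$h\prec k=\sum_j\Delta_{\le j-2}h\,\Delta_jk,\qquad h\circ k=\sum_{|j-j'|\le1}\Delta_jh\,\Delta_{j'}k.$$

We use the following estimates (Gubinelli et al., 2015, Lemmas 2.1 and 2.4):

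- $\|h\prec k\|_t\lesssim\|h\|_\infty\|k\|_t$.
- $\|h\prec k\|_{s+t}\lesssim\|h\|_s\|k\|_t$ if $s<0$.
- $\|h\circ k\|_{s+t}\lesssim\|h\|_s\|k\|_t$ if $s+t>0$.
- If $0<s<1$ and $t+t'<0<s+t+t'$, then

$$\|(h\prec k)\circ l-h\,(k\circ l)\|_{s+t+t'}\lesssim\|h\|_s\|k\|_t\|l\|_{t'}. \tag{A.1}$$

**The Resolvent.** For $\lambda\ge1$, let $R=(\lambda-A)^{-1}$ and $K=\nabla R$. For $j\le1$, let $K_j$ be the convolution kernel of $K$. For $j\ge2$, let $K_j$ be the kernel obtained by multiplying the symbol of $K$ by $\varphi(2^{-j}\xi)$. Here $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ is even and equals $1$ on a large annulus. Thus $K_j$ acts as $K$ on blocks $j-1,j,j+1$ and on the $j$-th term of a paraproduct. If $\theta=0$, every $K_j$ is odd.

**Lemma A.1.** *Let $0<\tau<\alpha-1$ and $\delta=\lambda^{-(\alpha-1-\tau)/\alpha}$. Then*

$$\int|y|^m|K_j(y)|\,dy\lesssim\delta\,2^{-j(m+\tau)},\qquad m=0,1.$$

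*In particular, $\|Kh\|_{t+\tau}\lesssim\delta\|h\|_t$ for every $t$.*

*Proof.* The kernel of $K$ is $\int_0^\infty e^{-\lambda t}\nabla p_t\,dt$, where $p_t$ is the density of $-Z_t$. Separating small and large jumps writes $p_1$ as the convolution of a Schwartz density and a law with finite mean. So all derivatives of $p_1$ are integrable against $1+|y|$. By scaling, the two integrals for $j\le1$ are $O(\lambda^{1/\alpha-1})$ and $O(\lambda^{-1})$, which suffices.

Next,

$$\|(1+|y|)\,\nabla\check\varphi*p_t\|_{L^1}\lesssim(1+t)^{-2}.$$

This is immediate for $t\le1$. For $t\ge1$, move $n$ Laplacians from $\check\varphi$ to $p_t$, which is possible because $\varphi$ vanishes near $0$. This gives $O(t^{(1-2n)/\alpha})$ for every $n$. Rescaling and integrating in $t$ bounds the integral for $j\ge2$ by

$$C2^{j(1-m)}\min(\lambda^{-1},2^{-j\alpha})\le C\delta\,2^{-j(m+\tau)}.\qquad\square$$

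## B. Postponed Proofs

### B.1. Proof of Lemma 2.1

**Existence and Tightness.** Consider a uniformly confining family. Let $V\ge0$ be smooth, radial and non-decreasing in $|x|$. Choose it to vanish on a large ball and to have radial derivative $1$ outside a larger one. Since $\alpha>1$, $AV$ is bounded. Hence $\mathcal L_BV\le C-W$ throughout the family, for some $W\ge0$ that tends to infinity at infinity. For the exit time $\sigma$ of any ball,

$$\mathbb EV(w_{t\wedge\sigma})+\mathbb E\int_0^{t\wedge\sigma}W(w_s)\,ds\le V(w_0)+Ct.$$

This gives non-explosion, uniform compact containment on bounded time intervals and, by the Krylov–Bogoliubov argument, a stationary law. Any stationary law $\pi$ satisfies

$$\int (W\wedge m)\,d\pi\le\int\min(m,\,C+V/t)\,d\pi.$$

Letting $t\to\infty$ and then $m\to\infty$ gives $\int W\,d\pi\le C$. So the stationary laws of the family are tight.

**Support.** As $t\to0$, we have $t^{-1/\alpha}(w_t-w_0-Z_t)\to0$ in probability, locally uniformly in $w_0$. The density of $Z_1$ is positive. For small $t$, the process therefore reaches with positive probability any ball of radius $t^{1/\alpha}/4$ centred within $t^{1/\alpha}$ of $w_0$. Chaining such steps along a segment shows that every stationary law has full support.

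**Uniqueness.** First suppose that $B$ has compact support. Since $\|Kh\|_\infty\lesssim\lambda^{1/\alpha-1}\|h\|_\infty$, a Neumann series gives $\|\nabla(\lambda-\mathcal L_B)^{-1}h\|_\infty\lesssim\|h\|_\infty$ for large $\lambda$. The law at an independent exponential time of rate $\lambda$ is thus continuous in $w_0$ in total variation.

For general $B$, cut it off outside the ball of radius $2$. Take $\lambda$ so large that, from the unit ball, the process leaves the larger ball before the exponential time with probability below $1/4$. Then sufficiently close starting points in the unit ball give laws that are not mutually singular.

Two distinct stationary laws would yield two mutually singular ones, by normalising the positive and negative parts of their difference. Both would have full support. There would then be arbitrarily close starting points with mutually singular laws at the exponential time, a contradiction.

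**Identification.** The martingale problem for $(\mathcal L_B,C_c^\infty)$ is equivalent to the SDE (Kurtz, 2011), so it is well posed. The operator maps a dense subalgebra of $C_0$ into $C_0$ and obeys the positive maximum principle. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure that annihilates its range is the marginal of a stationary solution. This proves (a).

In (b), we have $\int\mathcal L_{B_n}\phi_n\,d\pi_{B_n}=0$. Every limit point of the tight sequence $(\pi_{B_n})$ therefore annihilates $\mathcal L_B\phi$ and equals $\pi_B$. Compact containment and the uniform bounds on $\mathcal L_{B_n}\phi_n$ make the path laws tight (Ethier and Kurtz, 1986, Theorems 3.9.1 and 3.9.4). Each of their limit points solves the martingale problem for $\mathcal L_B$. $\square$

### B.2. Proof of Proposition 3.1

Put $\kappa=N^{-(\alpha-1)/r}$, so that $N^{\alpha-1}=\kappa^{-r}$ and $N^{1-\gamma_*}=\kappa^{1-r}$. Below, all periodic functions are evaluated at $Ne\cdot x$. For $\phi\in C_c^\infty$, define

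$$\phi_N=\phi+\frac1N\sum_{j=1}^r(\kappa a)^j\,\nabla\phi\cdot Sh_j.$$

By the definition of $S$, the operator $A$ sends $Sh_j$ to $N^\alpha(J_j-h_j)$. The term $\Gamma$ between a fixed function in $C_c^\infty$ and $Sh_j$ is bounded by

$$C\int(1\wedge|z|)(1\wedge N|z|)\,\nu(dz)=O(N^{\alpha-1}).$$

The product rule therefore gives, uniformly on $\mathbb R^d$,

$$A\phi_N=A\phi+\kappa^{-r}\sum_{j=1}^r(\kappa a)^j\,\nabla\phi\cdot(J_j-h_j)+O(N^{\alpha-2}).$$

We also have

$$\nabla\phi_N=\nabla\phi+e\sum_{j=1}^r(\kappa a)^j\,\nabla\phi\cdot(Sh_j)'+O(N^{-1}),$$

with all terms supported in $\operatorname{supp}\phi$. Hence $B\cdot\nabla\phi_N\to B\cdot\nabla\phi$ uniformly. The recursion for $h_j$ gives

$$b_N\cdot\nabla\phi_N=\kappa^{-r}\sum_{j=1}^{r+1}(\kappa a)^j\,\nabla\phi\cdot h_j+o(1).$$

On adding, the terms containing $h_1,\dots,h_r$ cancel, and the term containing $h_{r+1}$ is $O(\kappa)$. Thus $\mathcal L_{B+b_N}\phi_N\to\mathcal L_B\phi+a^rJ_r\cdot\nabla\phi$ uniformly. Lemma 2.1(b) applies. $\square$

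### B.3. Proof of Lemma 3.1

(a) Let $u_1,u_2$ be hidden. Approximate $B+u_1+u_2$ by $B+u_2-\nabla g$, and then approximate the latter by $B-\nabla g-\nabla\tilde g$, with $g$ and $\tilde g$ small. This proves closure under sums. If $u_k\to u$ uniformly, then $B+u_k\rightsquigarrow B+u$ by Lemma 2.1(b) with $\phi_n=\phi$. A diagonal argument proves closure under limits.

(b) If $F\in C_c^\infty$ and $\|g_n\|_\infty\to0$, then

$$\limsup_n\,[F+g_n]_\gamma\le\max\Big([F]_\gamma,\ \limsup_n\,[g_n]_\gamma\Big). \tag{B.1}$$

Indeed, at distances at most $\rho$ the Hölder quotient is bounded by $\|\nabla F\|_\infty\rho^{1-\gamma}+[g_n]_\gamma$. At larger distances it is bounded by $[F]_\gamma+2\|g_n\|_\infty\rho^{-\gamma}$. Let $n\to\infty$ and then $\rho\to0$.

Fix $m$ and put $F_0=0$. We construct $F_1,\dots,F_m$, writing $B_k=B+(1-k/m)u-\nabla F_k$. Given $F_{k-1}$, apply the hypothesis with $s=1/m$ to the confining drift $B_{k-1}-u/m$. Set $F_k=F_{k-1}+g_n$, with $n$ so large that

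$$\operatorname{dist}(B_k,B_{k-1})<m^{-2},\qquad\|g_n\|_\infty<m^{-2},\qquad[F_k]_\gamma<2Cm^{-1/r}.$$

The last requirement can be met by (B.1) and induction. Then $B-\nabla F_m$ is within $1/m$ of $B+u$, and $\|F_m\|_{C^\gamma}\le m^{-1}+2Cm^{-1/r}$. Let $m\to\infty$. $\square$

### B.4. Proof of Theorem 4.1

Part (i) follows from a resolvent estimate. We write $C_b^\infty$ for the bounded smooth functions with bounded derivatives of all orders.

**Proposition B.1.** *Let $\gamma_*<\gamma<1$ and $M>0$. There are $\lambda$ and $C$ with the following property. For $F,h\in C_b^\infty$ with $\|F\|_{C^\gamma}\le M$, the equation $(\lambda-\mathcal L_{-\nabla F})U=h$ has a unique solution $U_F\in C_b^\infty$. For two such losses,*

$$\|U_F-U_{\tilde F}\|_{C^1}\le C\|F-\tilde F\|_{C^\gamma}\|h\|_\infty.$$

*Proof.* For now, allow $F$ to be complex with $\|F\|_{C^\gamma}\le5M$. Put $b=-\nabla F$ and $\beta=\gamma-1$, so that $\|b\|_\beta\lesssim M$. Define

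$$h_0=h,\qquad v_n=Kh_n,\qquad h_{n+1}=b\cdot v_n.$$

In each case below we choose $\tau<\alpha-1$ with $s:=\beta+\tau\in(0,1)$, and show that for large $\lambda$,

$$\|h_n\|_\beta\lesssim2^{-n}\|h\|_\infty. \tag{B.2}$$

**The Young Case.** Suppose $\beta>(1-\alpha)/2$, which covers $\theta\ne0$. Choose $\tau$ with $s+\beta>0$. Then

$$\|h_{n+1}\|_\beta\lesssim M\|v_n\|_s\lesssim\delta M\|h_n\|_\beta,$$

and (B.2) follows once $\delta$ is small.

**The Remaining Case.** Now $\theta=0$ and $2(1-\alpha)/3<\beta\le(1-\alpha)/2$. Choose $\tau$ with $s+\beta<0<2s+\beta$. We first prove that

$$\|K(v\prec b_l)-v\prec Kb_l\|_{2s}\lesssim\delta M\|v\|_s \tag{B.3}$$

and

$$\Big\|\sum_i(K^ib_l)\circ b_i\Big\|_{s+\beta}\lesssim\delta M^2. \tag{B.4}$$

For (B.3), write $\bar v=\Delta_{\le j-2}v$. The $j$-th term of the difference is

$$\int K_j(y)\big(\bar v(x-y)-\bar v(x)\big)\Delta_jb_l(x-y)\,dy.$$

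Its spectrum lies in an annulus of size $2^j$. Since $\|\nabla\bar v\|_\infty\lesssim2^{j(1-s)}\|v\|_s$, Lemma A.1 bounds it by $C\delta M\|v\|_s2^{-2js}$. This proves (B.3).

For (B.4), note that $K^ib_l=K^lb_i$ because $b$ is a gradient. Put $P=\Delta_jb_i$ and $Q=\Delta_{j'}b_i$. Then $(K^lb_i)\circ b_i$ is half the sum of $PK^lQ+QK^lP$ over $|j-j'|\le1$. As $K_j$ is odd,

$$(PK^lQ+QK^lP)(x)=\int K^l_j(y)\big(\Phi_y(x)-\Phi_y(x+y)\big)\,dy,\qquad\Phi_y(x)=P(x)Q(x-y).$$

The $m$-th block of this function vanishes unless $j\ge m-C$. By Bernstein's inequality and Lemma A.1, it is $O(2^m\delta M^22^{-j(1+s+\beta)})$. Since $1+s+\beta>0$, summing over $j$ proves (B.4).

Write $h_n=\sum_lv^l_{n-1}\prec b_l+h_n^\sharp$, with $v_{-1}=0$, and put

$$E_n=M\|v_{n-1}\|_s+\|h_n^\sharp\|_{s+\beta}.$$

Then $E_0\lesssim\|h\|_\infty$, $\|h_n\|_\beta\lesssim E_n$ and $\|v_n\|_s\lesssim\delta E_n$. By (B.3) and Lemma A.1,

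$$v_n^i=\sum_lv^l_{n-1}\prec K^ib_l+\rho_n^i,\qquad\|\rho_n\|_{2s}\lesssim\delta E_n.$$

Now $h_{n+1}^\sharp=\sum_i(b_i\prec v_n^i+v_n^i\circ b_i)$. The terms $b_i\prec v_n^i$ and $\rho_n^i\circ b_i$ are $O(\delta ME_n)$ in the norm $\|\cdot\|_{s+\beta}$. By (A.1), the remaining terms equal

$$\sum_lv^l_{n-1}\sum_i(K^ib_l)\circ b_i$$

up to an error of the same size. This expression is also $O(\delta ME_n)$, by (B.4) and $2s+\beta>0$. Hence $E_{n+1}\lesssim\delta ME_n$, which gives (B.2) for small $\delta$.

**Summation.** We have

$$\|Rh_n\|_{C^1}\lesssim\|\Delta_{-1}Rh_n\|_\infty+\|v_n\|_\infty\lesssim\|h_n\|_\beta.$$

So $U_F=\sum_nRh_n$ converges in $C^1$, with norm at most $C\|h\|_\infty$. It satisfies $U_F=R(h+b\cdot\nabla U_F)$. Since $b$ and $h$ are smooth, repeated use of Lemma A.1 gives $U_F\in C_b^\infty$. For real $F$, uniqueness follows from Itô's formula.

Finally, let $F\ne\tilde F$ have norm at most $M$. Consider $F_z=F+z(\tilde F-F)$ on the complex disc of radius $4M/\|F-\tilde F\|_{C^\gamma}\ge2$. Each term of the series is polynomial in $z$, and the series converges uniformly on this disc. So $U_{F_z}(x)$ and $\nabla U_{F_z}(x)$ are holomorphic in $z$ and bounded by $C\|h\|_\infty$. The Schwarz lemma gives the Lipschitz estimate. $\square$

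*Proof of Theorem 4.1(i).* Fix $\phi\in C_c^\infty$. Let $\chi\in C_c^\infty$ equal $1$ near the supports of $\phi$ and of all $g_n$. Let $F\in C_c^\infty$ equal $f$ near $\operatorname{supp}\chi$. Take $\lambda$ from Proposition B.1 and put $h=(\lambda-\mathcal L_{-\nabla F})\phi$. Then $U_n:=U_{F+g_n}\to\phi$ in $C^1$, and

$$\mathcal L_{-\nabla(f+g_n)}(\chi U_n)=\chi(\lambda U_n-h)+U_n\mathcal L_{-\nabla f}\chi+\Gamma(\chi,U_n).$$

Since $\|\Gamma(\chi,U)\|_\infty\lesssim\|U\|_{C^1}$, the right side converges uniformly to $\mathcal L_{-\nabla f}(\chi\phi)=\mathcal L_{-\nabla f}\phi$. Apply Lemma 2.1(b). $\square$

*Proof of Theorem 4.1(ii).* It suffices to take $\gamma=\gamma_*$. Fix $\Omega$. Below, $a,h,\chi\in C_c^\infty(\Omega)$ and $\chi=1$ on $\operatorname{supp}h$.

**Tangential Forces.** Let $\theta\ne0$, and let $P$ be the set of unit vectors with $\operatorname{Im}\psi>0$. Apply Proposition 3.1 and (3.1)–(3.2), with amplitude proportional to $\sqrt s\,a$. Lemma 3.1(b) shows that $a^2e$ is hidden for $e\in P$. By Lemma 3.1(a), it is also hidden for $e\in\overline P$.

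The function $\operatorname{Im}\psi$ is odd, homogeneous and strictly monotone in one coordinate. So the non-empty closed sets $\overline P$ and $-\overline P$ cover the sphere. The sphere is connected because $d\ge2$, so these sets share a vector $e_0$. Both $a^2e_0$ and $-a^2e_0$ are therefore hidden. From

$$4h=(h+\chi)^2-(h-\chi)^2 \tag{B.5}$$

we conclude that $he_0$ is hidden for every $h$.

**Oblique Forces.** Let $e$ be a unit vector with $e\cdot e_0\ne0$. In (3.2), take $z=e+\zeta e_0$ with $\zeta\in\mathbb C$. Then

$$J_2=\tfrac12\operatorname{Re}(\omega)\,e+\tfrac12\operatorname{Re}(\omega\zeta)\,e_0,\qquad\omega=\frac{i(1+\bar\zeta\,e\cdot e_0)}{\psi(e)}.$$

We can choose $\zeta$ so that $\omega=\pm2$, with either sign. This gives $J_2=\pm e+ke_0$ for some $k\in\mathbb R$.

The profile is $v(y)=e\cos y+e_0\operatorname{Re}(\zeta\exp(iy))$. Let $g_N$ be given by (3.1) with $V=\sin$, and put

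$$h_N(x)=N^{1-\gamma_*}a(x)\operatorname{Re}\big(\zeta\exp(iNe\cdot x)\big)-ka(x)^2.$$

Proposition 3.1, applied to the drift $B-ka^2e_0$, gives

$$B-\nabla g_N+h_Ne_0\rightsquigarrow B\pm a^2e.$$

For each fixed $N$, the force $h_Ne_0$ is hidden. We can therefore replace it by $-\nabla\tilde g_N$, with $\|\tilde g_N\|_{C^{\gamma_*}}\le1/N$, while moving at most $1/N$ in the pseudometric. Hence

$$B-\nabla(g_N+\tilde g_N)\rightsquigarrow B\pm a^2e.$$

Moreover, $\|g_N+\tilde g_N\|_\infty\to0$ and $\limsup_N[g_N+\tilde g_N]_{\gamma_*}\le\|a\|_\infty[\sin]_{\gamma_*}$. Replacing $a$ by $\sqrt s\,a$ verifies the hypothesis of Lemma 3.1(b), so $\pm a^2e$ are hidden. By (B.5), so is every $he$. The admissible vectors $e$ span $\mathbb R^d$, so every force is hidden.

**Symmetric Noise.** If $\theta=0$, then (3.1), (3.3) and Lemma 3.1(b) show that $a^3e$ is hidden for all $a$ and $e$. Since $6h=(h+\chi)^3+(h-\chi)^3+2(-h)^3$, every force is again hidden.

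**From Forces to Laws.** We now know that $\pi_{-\nabla f+u}\in\mathcal S_\gamma(f)$ for every $u\in C_c^\infty$. Fix a finitely supported law $\sum_j\lambda_j\delta_{x_j}$ and $M>0$. Let $p_j$ be the density of $x_j+(\alpha M)^{-1/\alpha}Z_1$. It is smooth, positive and stationary for the drift $-M(x-x_j)$. Put

$$p=\sum_j\lambda_jp_j,\qquad b(x)=-M\Big(x-\sum_j\frac{\lambda_jp_j(x)}{p(x)}\,x_j\Big).$$

The field $b$ is confining. By linearity, $\int p\,\mathcal L_b\phi\,dx=0$ for all $\phi\in C_c^\infty$, so $\pi_b=p\,dx$.

Let $0\le\chi_n\le1$ be smooth cutoffs equal to $1$ on the ball of radius $n$. The drifts $\chi_nb-(1-\chi_n)\nabla f$ are uniformly confining, and each differs from $-\nabla f$ by a compactly supported force. Their stationary laws converge to $\pi_b$ by Lemma 2.1(b). Hence $\pi_b\in\mathcal S_\gamma(f)$. Letting $M\to\infty$ gives $\sum_j\lambda_j\delta_{x_j}\in\mathcal S_\gamma(f)$, and such laws are weakly dense. $\square$

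### B.5. Proof of Theorem 4.2

The proof of Theorem 4.1(i) did not use $d\ge2$, so it gives part (i). For the other parts, write

$$Gq(x)=\int_{\mathbb R}\big(q(x+z)-q(x)\big)k(z)\,dz,$$

where $k(z)=c_+z^{-\alpha}$ for $z>0$ and $k(z)=-c_-|z|^{-\alpha}$ for $z<0$. The function $(1\wedge|z|)|k(z)|$ is integrable, and

$$G(Qq)(x)=q(x)\,GQ(x)+Gq(x)+\int\big(Q(x+z)-1\big)\big(q(x+z)-q(x)\big)k(z)\,dz. \tag{B.6}$$

We also write $D_z\ell(x)=\ell(x+z)-\ell(x)$.

*Proof of Theorem 4.2(ii).* By (3.2) and Lemma 3.1(b), every force $a^2$ is $\gamma_*$-hidden. Any $u\ge0$ is the uniform limit of the squares $\chi^2(u+1/n)$, where $\chi=1$ on $\operatorname{supp}u$. So $u$ is $\gamma$-hidden for every $\gamma\le\gamma_*$.

For $\mu=\pi_{-f'+u}$, identity (4.1) turns (4.2) into $\int uq\,d\mu\ge0$. Since $\mu$ has full support, this forces $u\ge0$.

It remains to prove (4.2). It is preserved under weak limits, so we may assume that $\pi^{f+g_n}\to\mu$ along a $\gamma$-null sequence.

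**The Case $\gamma>2-\alpha$.** We construct an approximate subsolution of $(G-g')Q=0$ for small $g$. Put $s=\gamma+\alpha-2\in(0,\alpha-1)$ and fix $t\in(\alpha-1,1)$. For $\ell,m\in C^t$, define

$$\mathcal N(\ell,m)(x)=\frac c2\int_0^\infty\big(\Phi_z(x)-\Phi_z(x-z)\big)\frac{dz}{z^\alpha},\qquad\Phi_z=D_z\ell\,D_zm.$$

Let $\sigma\in\{s,t\}$ and $\Lambda=\|\ell\|_\infty\|m\|_\sigma+\|\ell\|_\sigma\|m\|_\infty$. Then $\|\Phi_z\|_\infty\lesssim\Lambda z^\sigma$ and $\|\Phi_z\|_\sigma\lesssim\Lambda$. The $j$-th block of $\Phi_z-\Phi_z(\cdot-z)$ is therefore at most $C\Lambda\min(2^jz^{1+\sigma},2^{-j\sigma})$. Integrating in $z$ gives

$$\|\mathcal N(\ell,m)\|_{\sigma+1-\alpha}\lesssim\|\ell\|_\infty\|m\|_\sigma+\|\ell\|_\sigma\|m\|_\infty. \tag{B.7}$$

The symbol of $G$ is $-\psi(\xi)/(i\xi)$. Let $H$ be the multiplier $i\xi/\psi(\xi)$ composed with $1-\Delta_{-1}$. Its symbol is smooth, and is homogeneous of degree $1-\alpha$ at high frequencies. So $H$ gains $\alpha-1$ derivatives, and $GH=\Delta_{-1}-1$. Consider the equation

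$$\ell=H\big(\mathcal N(\ell,\ell)-g'\big).$$

Let $\|g\|_{C^\gamma}$ be small. By (B.7) with $\sigma=s$, the Picard iterates from $0$ are Cauchy in $C^s$ and have norm $O(\|g\|_{C^\gamma})$ there. By (B.7) with $\sigma=t$, they satisfy $\|\ell_{j+1}\|_t\le\|Hg'\|_t+\frac12\|\ell_j\|_t$. Their limit is therefore a solution $\ell\in C^t$, with $\|\ell\|_s\lesssim\|g\|_{C^\gamma}$ and

$$G\ell+\mathcal N(\ell,\ell)-g'=\Delta_{-1}\big(\mathcal N(\ell,\ell)-g'\big)=O(\|g\|_{C^\gamma})$$

uniformly on $\mathbb R$.

Put $E(y)=\exp(y)-1-y$ and $Q=\exp(\ell)$. Since $c_-<c<c_+$, we have $c_-E(y)\le cy^2/2\le c_+E(y)$ for small $|y|$. Hence

$$\frac{GQ}Q=G\ell+\int_0^\infty\Big[c_+E\big(D_z\ell(x)\big)-c_-E\big(-D_z\ell(x-z)\big)\Big]\frac{dz}{z^\alpha}\ \ge\ G\ell+\mathcal N(\ell,\ell).$$

It follows that $(G-g')Q\ge-C\|g\|_{C^\gamma}$. We also have $\|Q-1\|_\infty\lesssim\|g\|_{C^\gamma}$. For $q\ge0$, (B.6) now gives

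$$(G-f'-g')(Qq)\ge Gq-f'q-C_q\|g\|_{C^\gamma}.$$

By mollification, (4.1) extends to compactly supported $C^t$ functions such as $Qq$. Therefore $\int(Gq-f'q)\,d\pi^{f+g}\le C_q\|g\|_{C^\gamma}$. Taking $g=g_n$ proves (4.2).

**The Case $\theta=1$.** Here we use only that $\|g_n\|_\infty\to0$. By (4.1), the law $\pi^{f+g_n}$ solves $G^*p=(f'+g_n')p$ in distributions, where

$$G^*p(x)=c_+\int_0^\infty\big(p(x-z)-p(x)\big)\frac{dz}{z^\alpha}.$$

The operator $G^*$ is elliptic of order $\alpha-1>0$, and its kernel is smooth with bounded derivatives away from the diagonal. Local elliptic regularity gives a smooth density $p_n$. At a zero of $p_n$, full support would give $G^*p_n>0$, contradicting the equation. So $\ell_n=\log p_n$ is smooth.

Fix $\eta>0$ and split $k=k_0+k_1$ into non-negative parts. Choose $k_0$ supported in $(0,2\eta]$, and $k_1$ smooth and supported in $[\eta,\infty)$. With $m=\int k_1$, the equation becomes

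$$\int\big(e^{\ell_n(x-z)-\ell_n(x)}-1\big)k_0(z)\,dz+(k_1*p_n)(x)\,e^{-\ell_n(x)}=m+f'(x)+g_n'(x). \tag{B.8}$$

Let $\rho_n\ge0$ be compactly supported mollifiers whose widths tend to zero so slowly that $\|\rho_n*g_n'\|_\infty\to0$. Define the geometric mean $\bar p_n=\exp(\rho_n*\ell_n)$. Jensen's inequality gives $\bar p_n\le\rho_n*p_n$. Along a subsequence, $\bar p_n\,dx$ therefore converges weakly to a measure $\bar\mu\le\mu$, which does not depend on $\eta$.

Convolve (B.8) with $\rho_n$ and apply Jensen's inequality to both exponentials. The functions $k_1*p_n$ are non-negative and uniformly Lipschitz. After multiplying by $\bar p_n$, we obtain

$$\int\big(\bar p_n(x-z)-\bar p_n(x)\big)k_0(z)\,dz+(k_1*p_n)(x)-o(1)\le\big(m+f'(x)+o(1)\big)\bar p_n(x),$$

with locally uniform errors. Integrating against $q\ge0$ and letting $n\to\infty$ gives

$$\int(Gq-f'q)\,d\bar\mu+\int\Big(\int q(x+z)k_1(z)\,dz\Big)(\mu-\bar\mu)(dx)\le0.$$

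As $\eta\to0$, the inner integral tends to infinity wherever $q(x)>0$. By Fatou's lemma, $\mu-\bar\mu$ vanishes on $\{q>0\}$. Since $q$ is arbitrary, $\bar\mu=\mu$, and the last display is (4.2). $\square$

*Proof of Theorem 4.2(iii).* We have shown that non-negative forces are hidden. It suffices to hide each non-zero $u\le0$ in $C_c^\infty(\Omega)$. Sums then give every force, and the last step of Section B.4 gives every law.

**A Bump with Reversed Current.** Let $\ell_0\in C_c^\infty$ be odd and non-negative on $(-\infty,0]$, with maximum $1$. For $z>0$ we have $D_z\ell_0\le1$, while $D_z\ell_0(x)<-3/2$ on a non-empty open set of pairs $(x,z)$.

Put $Q=\exp(M\ell_0)$ and $W=GQ/Q$. Both $GQ$ and $W$ are $O((1+|x|)^{-\alpha})$. Since $\int|D_z\ell_0|\,dx\lesssim1\wedge z$, Fubini's theorem gives

$$I:=\int W\,dx=\int_0^\infty\!\!\int\Big[c_+\big(e^{MD_z\ell_0}-1\big)-c_-\big(e^{-MD_z\ell_0}-1\big)\Big]dx\,\frac{dz}{z^\alpha}\le CMe^M-c'e^{3M/2}$$

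for $M\geq 1$. Here $c'>0$ because $c_->0$. Fix $M$ so large that $I<0$.

**A Sparse Array of Bumps.** Let $\delta\to0$ and $\sigma=\delta^{2-\alpha}$. Let $x_i$ be the first point at which $\int_{-\infty}^xu/I$ equals $i\sigma$, for each integer $i\ge1$ for which such a point exists. These $O(1/\sigma)$ points lie in $\operatorname{supp}u$. They are separated by at least a fixed multiple of $\sigma$, which is much larger than $\delta$. Put

$$Q_\delta(x)=1+\sum_i(Q-1)\Big(\frac{x-x_i}\delta\Big),\qquad Y_\delta(x)=\delta^{1-\alpha}\sum_iW\Big(\frac{x-x_i}\delta\Big).$$

The bumps are disjoint. So $Q_\delta$ is bounded above and below by positive constants, and it equals $1$ outside a set of measure $O(\delta/\sigma)$.

Off the bumps, $GQ_\delta/Q_\delta=Y_\delta$. On a bump, the difference comes only from the tails of the other bumps, and is

$$O\big(\delta^{1-\alpha}(\sigma/\delta)^{-\alpha}\big)=O\big(\delta^{(\alpha-1)^2}\big).$$

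Let $0\le\chi\in C_c^\infty(\Omega)$ equal $1$ near $\operatorname{supp}u$. Then $(1-\chi)GQ_\delta=O(\delta/\sigma)$ uniformly. Given a confining $B$, define

$$B_\delta=\frac{B+u-\chi\,GQ_\delta}{Q_\delta}.$$

Thus $B_\delta-B\in C_c^\infty(\Omega)$. On $\Omega$ it equals $u-Y_\delta$, up to an error that is uniformly bounded and tends to zero in $L^1(\Omega)$.

**Size of the Perturbation.** Write $Y_\delta=m_\delta*W_\delta$, where $m_\delta$ puts mass $\sigma$ at each $x_i$ and $W_\delta=\delta^{-1}W(\cdot/\delta)$. The distribution functions of $m_\delta$ and $(u/I)\,dx$ differ by at most $\sigma$. Moreover, $(u/I)*W_\delta\to u$ uniformly and $\|Y_\delta\|_\infty\lesssim\sigma/\delta$. For every interval $J\subset\Omega$, we obtain

$$\Big|\int_J(Y_\delta-u)\,dx\Big|\le C\sigma\min(1,|J|/\delta)+o(1)|J|\le\big(C\delta^{2-\alpha-\gamma}+o(1)\big)|J|^\gamma.$$

The error term above contributes at most $\min(C|J|,o(1))$. Since $\gamma<2-\alpha$, it follows that $|\int_J(B_\delta-B)\,dx|\le o(1)|J|^\gamma$, uniformly in $J$.

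Choose $\eta_\delta\to0$ so that $B_\delta-B-\eta_\delta\chi$ has integral zero. This function is then $-g_\delta'$, with $g_\delta\in C_c^\infty(\Omega)$ and $\|g_\delta\|_{C^\gamma}\to0$.

**The Limit.** For $\phi\in C_c^\infty$, put $q=\phi'$ and $\phi_\delta(x)=\int_{-\infty}^xQ_\delta q$. Then $\phi_\delta\to\phi$ uniformly. Apply (B.6) to $Q_\delta$. Its last term tends to zero uniformly, because $Q_\delta-1$ is bounded and supported on a set of vanishing measure. Therefore

$$\mathcal L_{B-g_\delta'}\phi_\delta=Gq+(B+u)q+(1-\chi)\,q\,GQ_\delta+o(1)\longrightarrow\mathcal L_{B+u}\phi$$

uniformly. Lemma 2.1(b) gives $B-g_\delta'\rightsquigarrow B+u$, so $u$ is $\gamma$-hidden in $\Omega$. $\square$
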